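# Blind Resource Allocation under Changing Budgets and Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser's budget is rarely the same from one day to the next. We study blind resource allocation, where only a noisy total of $n$ unknown convex costs is observed, when the feasible set changes at every round. Regret is measured against the best allocation of each round. We show that the minimax regret is $n^{4/5}T^{3/5}$ up to logarithmic factors, and $(kn)^{2/5}T^{3/5}$ when at most $k$ resources can be adjusted at a time. The upper bound allows arbitrary convex feasible sets chosen by an adversary, and needs neither smoothness, strong convexity nor interior optima. The lower bound $n^{4/5}T^{3/5}$ already holds when only the total budget changes. When the constraints are a budget, floors and caps, a randomized direct search attains the minimax rate in polynomial time. For general linear constraints, a polynomial-time variant retains the optimal exponent of $T$.

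## 1 Introduction

### 1.1 Motivation: Daily Budgets That Change

Achddou, Cappé and Garivier (2024) introduced blind resource allocation as a model of programmatic advertising. A daily budget must be spent in full on several lines of a campaign. Each line has diminishing returns, and only the noisy total return is reported. In their model the budget and the other constraints are the same every day, so there is one allocation to learn.

In practice, budgets follow the calendar, lines are paused, and contracts impose floors and caps. Yesterday's best allocation may then be infeasible today. The learner has to find a good allocation for constraints that it has never met, using totals observed under other constraints.

A budget, $n$ floors and $n$ caps form a context of dimension $2n+1$, which suggests that the regret should be almost linear in the horizon. We show that this is true for general convex costs and false for resource allocation. For a sum of convex costs, arbitrary changes of the constraints are no harder, up to logarithmic factors, than changes of the budget alone.

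### 1.2 Model

Let $\mathcal X=\{x\in\mathbb R_+^n:\sum_i x_i\le1\}$. Returns are written as negative costs.

**Assumption 1.** The cost is $f(x)=\sum_{i=1}^n w_i(x_i)$, where each $w_i:[0,1]\to\mathbb R$ is convex, $1$-Lipschitz and vanishes at $0$.

We write $\mathcal F$ for this class. Its members satisfy $|f|\le1$ on $\mathcal X$.

At round $t$, the environment uses the past to choose a nonempty compact convex set $\mathcal D_t\subset\mathcal X$, which it reveals, and a baseline $b_t\in[-1,1]$, which it hides. The learner picks $x_t\in\mathcal D_t$ and observes
$$Y_t=b_t+f(x_t)+\varepsilon_t .$$
Given everything that precedes it, $\varepsilon_t$ is centered and $1$-subgaussian. The regret is
$$R_T=\sum_{t=1}^T\Big(f(x_t)-\min_{\mathcal D_t}f\Big).$$

**Assumption 2.** At most $k$ coordinates are non-constant on each $\mathcal D_t$, where $2\le k\le n$.

Taking $k=n$ imposes no restriction. The main example is a *budget set*
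$$\mathcal D=\Big\{x:\ l_i\le x_i\le u_i\text{ for all }i,\ \ \sum_i x_i=B\Big\}.$$
We take $l_i$ and $u_i$ to be the extreme values of $x_i$ on $\mathcal D$, so that $l_i<u_i$ for at most $k$ indices.

The learner knows $k$ and $T$. We assume $T\ge kn$, since the rates below otherwise exceed $T$. We put $L=\lceil\log_2(nT)\rceil$. The letters $c$ and $C$ denote positive universal constants. Running times are expected numbers of arithmetic operations.

### 1.3 Related Works

For known costs, the problem is classical (Ibaraki and Katoh, 1988). For a fixed polytope, Achddou et al. (2024) bound the regret of direct search by $T^{2/3}$ up to logarithms, assuming smoothness, strong convexity and an interior optimum. Other allocation models give feedback on each resource: derivatives in Fontaine et al. (2020), rewards in Zuo and Joe-Wong (2021), and censored outcomes in Montanari et al. (2026), who also let the budget vary.

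On a fixed domain, convex bandit algorithms have regret $\mathrm{poly}(n)\sqrt T$ up to logarithms (Agarwal et al., 2011). The dimension factor has been reduced to $n^{3/2}$ for stochastic losses (Fokkema et al., 2024) and adversarial losses (Bakhtiari et al., 2026). These guarantees compare the learner with one fixed point.

A changing constraint can be treated as a context. For convex losses that are Lipschitz in a $p$-dimensional context, Akhavan et al. (2024) obtain the exponent $(p+1)/(p+2)$. This is $2/3$ for one changing budget, and tends to $1$ as more constraints vary.

Another approach reduces contextual bandits to regression (Abe and Long, 1999; Foster and Rakhlin, 2020; Foster et al., 2021). The exponent $3/5$ can be anticipated by combining this theory with the non-constructive exploration bound of Lattimore (2020) and the entropy estimate of Bronshtein (1976). That route gives a larger power of $n$ and no efficient algorithm. We know of no earlier lower bound for the present model.

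We borrow several tools:

- From the regression approach, we take its architecture and inverse-gap weighting.
- The removal of $b_t$ by a coin toss is action centering (Greenewald et al., 2017).
- The estimator is a standard exponentially weighted average (Catoni, 2004). Laplace priors for irregular functions are studied by Agapiou et al. (2021).
- Theorem 2 uses shallow cuts (Grötschel et al., 1988). Obtaining cuts from function values goes back to Nemirovski and Yudin (1983); see also Lee et al. (2018).
- Theorem 3 modifies the one-dimensional kernel of Bubeck, Eldan and Lee (2017). It combines this with expert advice (Auer et al., 2002) and least-squares loss estimates (Dani et al., 2008).

### 1.4 Contribution

Let $R^\star=(kn)^{2/5}T^{3/5}$. Omitting logarithmic factors, we prove the following bounds on the expected regret.

| Feasible sets | Bound | Polynomial time | Result |
|---|---|---|---|
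| Budget sets | at most $R^\star$ | yes | Theorem 1 |
| Polytopes | at most $k^{9/2}R^\star$ | yes | Theorem 2 |
| Convex sets | at most $R^\star$ | not claimed | Theorem 3 |
| Budget sets known in advance | at least $R^\star$ | any algorithm | Theorem 4 |

Proposition 1 shows that without the sum structure, the exponent of $T$ is at least $(n+1)/(n+3)$.

The main new device replaces the positive spanning sets of direct search. We construct polylogarithmically many symmetric patterns of exchanges between groups of resources. With constant probability, one of them contains a move that removes an inverse polylogarithmic fraction of the optimality gap. Symmetry lets a random comparison test all the moves of a pattern at once.

## 2 Algorithms

### 2.1 Description of the Algorithms

Our main algorithm maintains a convex model of the cost. At each round, it minimizes the model on $\mathcal D_t$ and compares two trial points built from the minimizer. Set
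$$m=\lceil (T/(kn))^{1/5}\rceil,\qquad \delta=m^{-2},\qquad \mathcal A=\{1,\tfrac12,\dots,2^{-L}\}.$$
Then
$$1\le T\delta\le R^\star,\qquad knm\le32\,T\delta^2. \tag{1}$$

**Accuracy of a model.** Step sizes will belong to $\mathcal A$, and the model must be most accurate just above these values. For $u\in[0,1]$, let
$$\omega(u)=\tfrac1n+u-\max\{a\in\mathcal A\cup\{0\}:a\le u\}.$$
Whenever the arguments lie in $[0,1]$,
$$\omega(u)\le\tfrac1n+u,\qquad \omega(u\pm\alpha)\le\tfrac1n+u\quad(\alpha\in\mathcal A). \tag{2}$$
A function $g(x)=\sum_ig_i(x_i)$ with all $g_i(0)=0$ is called *separable*. We put $\|g\|_\omega=\max_i\sup_u|g_i(u)|/\omega(u)$. By (2), $|g|\le2\|g\|_\omega$ on $\mathcal X$.

**The space of models.** The *coarse grid* consists of the points of $[0,1]$ of the form
$$a+\frac{(1+1/m)^r-1}{n},\qquad a\in\mathcal A\cup\{0\},\quad r=0,1,2,\dots$$
Repeated bisection of each coarse cell, to depth $L$, gives the *fine grid*. Each interval $U$ that is bisected carries the hat function $\psi_U(u)=\mathrm{dist}(u,\mathbb R\setminus U)$. Let $N_h$ be the number of hats.

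A parameter $\theta$ specifies, for every resource $i$, a value $\theta_{i,y}$ at each nonzero coarse point $y$ and a coefficient $\theta_{i,U}$ for each hat. The $i$-th component of $f_\theta$ is the linear interpolant of these values, plus $\sum_U\theta_{i,U}\psi_U$. Define the polytopes
$$\Theta_0=\{\theta:f_\theta\in\mathcal F\},\qquad \mathbb B=\Big\{\theta:|\theta_{i,y}|\le\frac{\delta}{2n},\ |\theta_{i,U}|\le\frac1{2m}\Big\},\qquad\Theta=\Theta_0+\mathbb B.$$
The prior $\pi_1$ has density on $\Theta$ proportional to $\exp(-\tau\sum_{i,U}|\theta_{i,U}|)$, where $\tau=2m\log(2N_h)$.

**The main loop.** A *poll* is a randomized procedure. Its inputs are a feasible set $\mathcal D$, a model $\hat f\in\mathcal F$ and a number $\Delta\ge1/T$. It returns two points $x^+,x^-\in\mathcal D$ and a weight $\kappa\in[1,k]$.

> **Algorithm 1: Model-guided direct search.** For $t=1,\dots,T$:
>
> 1. Let $\bar f_t=\int f_\theta\,d\pi_t$. Compute $\hat f_t\in\mathcal F$ such that $\|\hat f_t-\bar f_t\|_\omega\le2\delta$ with probability at least $1-1/T$.
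> 2. Call the poll on $(\mathcal D_t,\hat f_t,\Delta)$ to obtain $(x_t^+,x_t^-,\kappa_t)$.
> 3. Draw a uniform sign $\xi_t$, play $x_t=x_t^{\xi_t}$, and set $Z_t=2\xi_tY_t$.
> 4. Update
> $$\pi_{t+1}(d\theta)\propto\exp\Big(-\frac{\kappa_t}{80k}\big(f_\theta(x_t^+)-f_\theta(x_t^-)-Z_t\big)^2\Big)\pi_t(d\theta).$$

Every $\pi_t$ is log-concave. Appendix A.3 shows that step 1 therefore takes polynomial time.

**The poll for budget sets.** The classical water-filling condition gives a minimizer $\hat x$ of $\hat f$ on $\mathcal D$ and a multiplier $\hat\lambda\in[-1,1]$ such that each $\hat x_i$ minimizes $\hat w_i(u)-\hat\lambda u$ on $[l_i,u_i]$. For a piecewise linear model, both are found by sorting slopes.

A step $a$ is *allowed* for resource $i$ if $\hat x_i+a\in[l_i,u_i]$. Its reduced cost is
$$c_i(a)=\hat w_i(\hat x_i+a)-\hat w_i(\hat x_i)-\hat\lambda a\in[0,2],$$
and its *label* is
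$$\big(\lfloor\log_2(1+n\hat x_i)\rfloor,\ \lfloor\log_2(1+nTc_i(a))\rfloor\big)\in\{0,\dots,L+1\}^2 .$$

> **Algorithm 2: Exchange poll.**
>
> 1. Declare each resource a recipient or a donor by independent fair coins.
> 2. Draw $M,\alpha,\beta\in\mathcal A$ and two labels, independently and uniformly. Let $P$ be the set of recipients for which $+\alpha$ is allowed and has the first label. Let $Q$ be the set of donors for which $-\beta$ is allowed and has the second label. The *pattern* is the set of points
> $$x(I,J)=\hat x+\alpha\mathbf 1_I-\beta\mathbf 1_J,\qquad I\subset P,\quad J\subset Q,\quad \alpha|I|=\beta|J|=M.$$
> 3. If the pattern is nonempty, accept it with probability $\Delta/(\Delta+\bar c)$, where $\bar c$ is the maximum of $\hat f-\hat f(\hat x)$ on it. If it is empty or rejected, return $(\hat x,\hat x,1)$.
> 4. Draw $I,I'\subset P$ and $J,J'\subset Q$ of the prescribed sizes, independently and uniformly. Return one of the following triples, uniformly:
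> $$\big(x(I,J),\hat x,1\big),\qquad\big(x(I,J),x(I',J),|P|\big),\qquad\big(x(I,J),x(I,J'),|Q|\big).$$

All the points of a pattern are feasible. Since an exchange preserves the budget,
$$\hat f(x(I,J))-\hat f(\hat x)=\sum_{i\in I}c_i(\alpha)+\sum_{j\in J}c_j(-\beta). \tag{3}$$
In particular, $\bar c$ is computed by sorting.

### 2.2 Illustration

Two informal examples explain the shape of the patterns. In both, the budget is $1$ and $\hat x$ is uniform.

Suppose first that every cap is $2/n$, and that an unknown half of the resources is better than the other half. A move along an edge of the simplex removes only a fraction $O(1/n)$ of the gap and tests only two resources. An exchange with $|I|$ and $|J|$ of order $n$ tests a constant fraction of the resources at once.

Suppose next that there are no caps and that a single resource is better than the others. Steps of size $1/n$ now give a weak signal, and the useful move has $|I|=1$ and $|J|$ of order $n$. Drawing $M$, $\alpha$ and $\beta$ at random covers both cases and those in between.

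## 3 Regret Analysis

### 3.1 Budgets, Floors and Caps

**Theorem 1.** *Under Assumptions 1 and 2, suppose that every $\mathcal D_t$ is a budget set. Algorithm 1, with the exchange poll and $\Delta=L^5\delta$, runs in time polynomial in $n$ and $T$ and satisfies*
$$\mathbb E[R_T]\le C L^{11}(kn)^{2/5}T^{3/5}.$$

The exponent of $T$ is smaller than the exponent $2/3$ that Achddou et al. (2024) obtain for a fixed budget.

#### 3.1.1 Elements of Proof

The first lemma says that the prior gives enough mass to a neighborhood of every cost.

**Lemma 1.** *Every $f\in\mathcal F$ has a parameter $\theta^\star\in\Theta_0$ with $\|f-f_{\theta^\star}\|_\omega\le\delta$. Every $\theta\in\mathbb B$ satisfies $\|f_\theta\|_\omega\le\delta$. For every $\theta\in\Theta_0$, we have $\pi_1(\theta+\mathbb B)\ge e^{-H}$, where $H=CnmL^3$.*

For given inputs, a poll defines the seminorm
$$\|g\|_{\rm P}^2=\mathbb E\big[\kappa\,(g(x^+)-g(x^-))^2\big].$$
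We call the poll *$(A_1,A_2)$-adequate* if, for all inputs, all separable $g$ and all $f\in\mathcal F$,
$$\|g\|_{\rm P}^2\le128\|g\|_\omega^2, \tag{4}$$
$$\mathbb E\Big[\frac{f(x^+)+f(x^-)}2\Big]-\min_{\mathcal D}f\le A_1\Delta+\frac{A_2}{\Delta}\|\hat f-f\|_{\rm P}^2. \tag{5}$$
Condition (5) says that a large regret exposes an error of the model. Condition (4) says that the weights, although as large as $k$, do not amplify approximation errors.

**Lemma 2.** *With an $(A_1,A_2)$-adequate poll, Algorithm 1 satisfies*
$$\mathbb E[R_T]\le A_1T\Delta+CA_2L^3\,T\delta^2/\Delta+2 .$$

The next lemma plays the role of the cosine measure in the usual analysis of direct search. Put $\Lambda=256(L+2)^6$.

**Lemma 3.** *Let $f\in\mathcal F$, and suppose that $\Gamma=f(\hat x)-\min_{\mathcal D}f\ge8/T$. With probability at least $1/4$ over step 1 of Algorithm 2, one of the patterns that step 2 can draw contains a point $x$ with $f(\hat x)-f(x)\ge\Gamma/\Lambda$.*

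**Lemma 4.** *On budget sets, the exchange poll is $(CL^6,CL^{13})$-adequate.*

Theorem 1 follows from Lemmas 2 and 4 and inequality (1). The lemmas are proved in Appendices A and B.

### 3.2 General Constraints

**Theorem 2.** *Under Assumptions 1 and 2, suppose that every $\mathcal D_t$ is a polytope given by rational linear inequalities. There is a poll with which Algorithm 1 runs in time polynomial in $n$, $T$ and the size of these descriptions, and satisfies*
$$\mathbb E[R_T]\le CL^6k^{9/2}(kn)^{2/5}T^{3/5}.$$

The extra power of $k$ disappears if computation is unrestricted.

**Theorem 3.** *Under Assumptions 1 and 2, there is an algorithm such that, for arbitrary compact convex feasible sets,*
$$\mathbb E[R_T]\le CL^4(kn)^{2/5}T^{3/5}.$$

Neither regret bound depends on the number of constraints.

#### 3.2.1 Elements of Proof

On a general polytope, exchanges need not be feasible. For Theorem 2, we run a derivative-free ellipsoid method on the *model* and record the points that justify its cuts. If the true cost agrees with the model at these points, the same cuts are valid for the true cost.

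**Lemma 5.** *Let $\hat x$ minimize $\hat f\in\mathcal F$ on a polytope $\mathcal D\subset\mathcal X$ of dimension at most $k$, and let $\gamma\in\mathcal A$. One can compute in polynomial time a set $S_\gamma\subset\mathcal D$ of at most $Ck^3L$ points with the following property. If $f\in\mathcal F$ and $f(\hat x)-\min_{\mathcal D}f\ge2\gamma$, then $g=\hat f-f$ satisfies, at some $z\in S_\gamma$,*
$$|g(z)-g(\hat x)|\ge c\,(kL)^{-3}\big(\hat f(z)-\hat f(\hat x)+\gamma\big).$$

For Theorem 3, each member of a net of $\mathcal F$ acts as an expert and recommends its own minimizer. A random step length makes the losses of these experts almost linear in a small number of features.

**Lemma 6.** *Let $r=2L$, and let $S$ have density $(r+1)(1-s)^r$ on $[0,1]$. Fix a feasible set $\mathcal D$ and $\mu\in\mathcal D$. There is a map $\phi:\mathcal D\to\mathbb R^D$, with $D=1+4kr^2$ and one coordinate equal to $1$, such that every $f\in\mathcal F$ admits a vector $\vartheta$ with*
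$$\big|\mathbb E f(\mu+S(y-\mu))-\langle\vartheta,\phi(y)\rangle\big|\le T^{-2}\qquad\text{for all }y\in\mathcal D.$$

The complete proofs are in Appendix C.

### 3.3 Lower Bounds

In this section, $b_t=0$ and the noise is standard Gaussian.

**Theorem 4.** *For $2\le k\le n$ and $T\ge kn$, there is a deterministic sequence of budget sets satisfying Assumption 2 on which every algorithm has, for some $f\in\mathcal F$,*
$$\mathbb E[R_T]\ge c\,(kn)^{2/5}T^{3/5}.$$
*The costs can be taken to satisfy $1/(4k)\le w_i''\le k$, with every optimum in the relative interior of its feasible set. When $k=n$, the sets are $\{x\ge0:\sum_ix_i=B_t\}$.*

Thus smoothness and strong convexity do not restore the rate $\sqrt T$ once the budget changes. The sum structure, on the other hand, is essential.

**Proposition 1.** *Fix $n\ge2$. Over smooth strongly convex costs on $\mathcal X$ that need not be separable, the minimax regret on budget sets with $k=2$ is at least $c_nT^{(n+1)/(n+3)}$ for large $T$. The constant $c_n>0$ and the regularity constants do not depend on $T$.*

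Both proofs use Assouad's method and are given in Appendix D.

## 4 Conclusion

We have determined the minimax regret of blind resource allocation under changing constraints, up to logarithmic factors, in all three parameters $n$, $k$ and $T$. For budgets, floors and caps, this rate is attained in polynomial time.

The guarantees are theoretical: the powers of $L$ are large, and sampling from $\pi_t$ is expensive. It remains open whether the optimal dependence on $k$ can be attained in polynomial time on all polytopes. We also do not show that our algorithms adapt to feasible sets that change rarely.

# Supplementary Material

**Outline.** Appendix A treats the estimation of the cost, and Appendix B the exchange poll. Appendix C deals with general constraints. Appendix D proves the lower bounds.

## A Estimating the Cost

### A.1 Proof of Lemma 1

Since $(1+1/m)^m\ge2$, the coarse grid has $N_c\le(L+2)(1+mL)$ points. Let $u\in[0,1)$, and let $a$ be the largest element of $\mathcal A\cup\{0\}$ with $a\le u$. For some $r$,
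$$(1+1/m)^r\le 1+n(u-a)<(1+1/m)^{r+1}.$$
The half-open coarse cell containing $u$ therefore has length at most $(1+1/m)^r/(nm)\le\omega(u)/m$.

Let $f_{\theta^\star}$ interpolate $f$ on the fine grid. It belongs to $\mathcal F$, and the error of each component at $u$ is at most $2^{-L}\omega(u)/m\le\delta\omega(u)$.

The hats that are nonzero at $u$ have total height at most the length of its coarse cell. For $\theta\in\mathbb B$, each component of $f_\theta$ is thus bounded at $u$ by
$$\frac\delta{2n}+\frac{\omega(u)}{2m^2}\le\delta\omega(u).$$

Now let $\theta\in\Theta_0$. The number $|\theta_{i,U}|$ is half the difference between the mean slopes of the $i$-th component on the two halves of $U$. Slopes are nondecreasing and lie in $[-1,1]$. So the coefficients at each depth have absolute sum at most $1$, and $\sum_U|\theta_{i,U}|\le L$.

The prior is a product law conditioned on $\Theta$. Under this product law, the coarse values are uniform on $[-2,2]$ and the hat coefficients are Laplace variables with rate $\tau$. For one resource, all the hat coefficients lie in $[-1/(2m),1/(2m)]$ with probability at least $1-N_he^{-\tau/(2m)}=1/2$. Translating this box by $(\theta_{i,U})_U$ multiplies its probability by at least $e^{-\tau L}$. As $\theta+\mathbb B\subset\Theta$,
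$$\pi_1(\theta+\mathbb B)\ge\Big[\Big(\frac\delta{4n}\Big)^{N_c}\frac{e^{-\tau L}}2\Big]^n .$$
Finally, $N_h\le2^LN_c$ gives $\tau\le CmL$, so the right side is at least $\exp(-CnmL^3)$. ∎

### A.2 Proof of Lemma 2

Write $\partial_tg=g(x_t^+)-g(x_t^-)$, and let $\|\cdot\|_t$ be the seminorm of the poll at round $t$. We have $Z_t=\partial_tf+W_t$, where
$$W_t=\xi_t\big(2b_t+f(x_t^+)+f(x_t^-)\big)+2\xi_t\varepsilon_t .$$
Let $\mathbb E_t$ be the expectation given everything that precedes $\xi_t$. Then $\mathbb E_tW_t=0$, and
$$\mathbb E_te^{sW_t}\le e^{2s^2}\cosh(4s)\le e^{10s^2}\qquad(s\in\mathbb R).$$

Put $a_t=\kappa_t/(80k)\le1/80$ and $d_t(\theta)=\partial_t(f_\theta-f)$. For $\theta\in\Theta$ we have $|f_\theta|\le3$ on $\mathcal X$, so $|d_t|\le8$. Up to normalization, step 4 multiplies $\pi_t$ by $e^{-X_t}$, where $X_t=a_t(d_t^2-2d_tW_t)$. Hence
$$\log\int e^{-\sum_tX_t}\,d\pi_1=\sum_t\log\int e^{-X_t}\,d\pi_t. \tag{6}$$
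Jensen's inequality and the bound $e^{-s}\le1-s/2$ on $[0,1]$ give
$$\mathbb E_t\log\int e^{-X_t}d\pi_t\le\log\int e^{-a_td_t^2/2}d\pi_t\le-\frac{a_t}4\int d_t^2\,d\pi_t\le-\frac{a_t}4\big(\partial_t(\bar f_t-f)\big)^2 .$$

Let $\rho$ be $\pi_1$ conditioned on $\theta^\star+\mathbb B$. By Lemma 1 and Jensen's inequality, the left side of (6) is at least $-H-\sum_t\int X_t\,d\rho$. On the support of $\rho$ we have $\|f_\theta-f\|_\omega\le2\delta$, so (4) gives $\mathbb EX_t(\theta)\le512\delta^2/(80k)$. Taking expectations in (6) and using (1),
$$\mathbb E\sum_t\|\bar f_t-f\|_t^2\le320kH+2048T\delta^2\le CL^3T\delta^2 .$$

When step 1 succeeds, (4) gives $\|\hat f_t-f\|_t^2\le2\|\bar f_t-f\|_t^2+1024\delta^2$. We sum (5) over these rounds. The expected number of other rounds is at most $1$, and each has regret at most $2$. ∎

### A.3 Running Time

We use the following consequence of Lovász and Vempala (2007). Suppose that a convex body has a membership oracle, contains a known ball of radius $r_0$, and lies in a ball of radius $r_1$. Let $V$ be a convex $K$-Lipschitz function on it, given by an evaluation oracle. Then the density proportional to $e^{-V}$ can be sampled to total variation $\zeta$ in time polynomial in the dimension, $r_1/r_0$, $Kr_1$ and $1/\zeta$.

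The body $\Theta$ has dimension polynomial in $n$ and $T$. It contains $\mathbb B$, its coordinates lie in $[-2,2]$, and membership in it is a linear program. The negative log-density of $\pi_t$ is convex, with Lipschitz constant polynomial in $n$, $T$ and $\max_{s<t}|Y_s|$.

By Hoeffding's inequality, an average of polynomially many samples differs from the mean of $\pi_t$ by an element of $\mathbb B$, with probability at least $1-1/T$. This average lies in $\Theta$. A linear program writes it as $\hat\theta+\theta'$ with $\hat\theta\in\Theta_0$ and $\theta'\in\mathbb B$. By Lemma 1, $\hat f_t=f_{\hat\theta}$ meets the requirement of step 1.

## B The Exchange Poll

### B.1 Proof of Lemma 3

Let $x^\star$ and $\lambda\in[-1,1]$ be a water-filling minimizer and multiplier for the true cost $f$. Define
$$v=x^\star-\hat x,\qquad h_i(u)=w_i(u)-\lambda u,\qquad G_i=h_i(\hat x_i)-h_i(x_i^\star).$$
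Then $0\le G_i\le2|v_i|$. Since $\sum_iv_i=0$, we have $\sum_iG_i=\Gamma$. The positive and negative parts of $v$ have the same total mass $V$, and $\Gamma\le4V$.

Suppose that $\sum_iz_i=0$ and that each $z_i$ lies between $0$ and $v_i$. Convexity of the $h_i$ gives
$$f(\hat x)-f(\hat x+z)=\sum_i\big(h_i(\hat x_i)-h_i(\hat x_i+z_i)\big)\ge\sum_{i:v_i\ne0}\frac{z_i}{v_i}G_i. \tag{7}$$
Every term on the right is nonnegative.

The construction is symmetric in recipients and donors, so assume $\sum_{v_i>0}G_i\ge\Gamma/2$. Discard the indices with $|v_i|<2^{-L}$. Their total gain is at most $2/T\le\Gamma/4$, and their total mass is at most $1/T\le V/2$.

Among the remaining indices, keep the recipients with $v_i>0$ and the donors with $v_i<0$. By symmetry of the coins, the former retain half of their side's gain with probability at least $1/2$. Independently, the latter retain half of their side's mass with probability at least $1/2$. So with probability at least $1/4$, the kept recipients have total gain at least $\Gamma/8$ and the kept donors have total mass at least $V/4$. We work on this event.

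Round each kept $|v_i|$ down to an element of $\mathcal A$. On each side, group the indices by this rounded value and by the label of the corresponding signed step. There are at most $K=(L+2)^3$ groups on each side. Hence there are a recipient group $I_0$ with step $\alpha_0$ and a donor group $J_0$ with step $-\beta_0$ such that
$$\sum_{i\in I_0}G_i\ge\frac\Gamma{8K},\qquad \beta_0|J_0|\ge\frac V{8K},\qquad\alpha_0|I_0|\le V .$$
Let $M\in\mathcal A$ be the largest power of two not exceeding $\min(\alpha_0|I_0|,\beta_0|J_0|)$. Then $M\ge\alpha_0|I_0|/(16K)$.

Put $\alpha=\min(\alpha_0,M)$ and $\beta=\min(\beta_0,M)$. Let $I$ consist of the $M/\alpha$ elements of $I_0$ with the largest gains, and let $J$ be any $M/\beta$ elements of $J_0$. The step $\alpha$ has the same label for all elements of $I$, because either $\alpha=\alpha_0$ or $I$ is a singleton. The same holds for $-\beta$ on $J$. So $x(I,J)$ belongs to a pattern that step 2 can draw.

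Since $v_i<2\alpha_0$ on $I_0$, inequality (7) gives
$$f(\hat x)-f(x(I,J))\ge\frac\alpha{2\alpha_0}\,\frac{|I|}{|I_0|}\,\frac\Gamma{8K}=\frac{M\,\Gamma}{16K\alpha_0|I_0|}\ge\frac\Gamma{256K^2}.\qquad∎$$

### B.2 Proof of Lemma 4

**Sampling without replacement.** Let $I$ be a uniform subset of size $r$ of a set of size $p\ge2$. Let $A(I)=\sum_{i\in I}a_i$, and let $\bar a$ be the mean of the $a_i$. Then
$$\operatorname{Var}A=\frac{r(p-r)}{p(p-1)}\sum_i(a_i-\bar a)^2 .$$
For a fixed set $I_0$ of size $r$, we have $A(I_0)-\mathbb EA=\sum_i(\mathbf 1_{i\in I_0}-r/p)(a_i-\bar a)$. The Cauchy–Schwarz inequality and the variance formula give
$$(A(I_0)-\mathbb EA)^2\le p\operatorname{Var}A,\qquad \operatorname{Var}A\le\tfrac12\sum_ia_i^2. \tag{8}$$
Both bounds also hold for $p=1$.

Fix a nonempty pattern and a separable $g$. Since $P$ and $Q$ are disjoint, $g(x(I,J))-g(\hat x)=A(I)+A'(J)$, where $a_i=g_i(\hat x_i+\alpha)-g_i(\hat x_i)$ and $A'$ is defined likewise. Conditionally on this pattern being accepted, the mean of $\kappa(g(x^+)-g(x^-))^2$ is $\mathcal E/3$, where
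$$\mathcal E=\mathbb E(A+A')^2+2|P|\operatorname{Var}A+2|Q|\operatorname{Var}A'.$$
Split $A+A'$ into its mean and two centered terms. By (8), every point $x$ of the pattern satisfies
$$(g(x)-g(\hat x))^2\le3\mathcal E. \tag{9}$$

**Proof of (4).** By the first component of the label, the numbers $1/n+\hat x_i$, for $i\in P$, are within a factor $2$ of each other. Their sum is at most $2$, so each is at most $4/|P|$. By (2), $|a_i|\le8\|g\|_\omega/|P|$.

It follows that $|A|\le8\|g\|_\omega$ and, by (8), that $2|P|\operatorname{Var}A\le64\|g\|_\omega^2$. The same bounds hold for $A'$. Hence $\mathcal E\le384\|g\|_\omega^2$, which proves (4).

**Proof of (5).** Let $g=\hat f-f$, and let $X$ be uniform on $\{x^+,x^-\}$. The acceptance rule gives $\mathbb E\hat f(X)-\hat f(\hat x)\le\Delta$. Given an accepted pattern, the law of $X$ is a mixture of the point mass at $\hat x$ and the uniform law on the pattern. Hence $\mathbb E(g(X)-g(\hat x))^2\le3\|g\|_{\rm P}^2$, and
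$$\mathbb Ef(X)-f(\hat x)\le\Delta+\sqrt3\,\|g\|_{\rm P}\le2\Delta+\|g\|_{\rm P}^2/\Delta. \tag{10}$$

It remains to bound $\Gamma=f(\hat x)-\min_{\mathcal D}f$. Suppose $\Gamma\ge\Lambda\Delta$. On the event of Lemma 3, take the pattern and the point $x$ that it provides, and put
$$e=g(x)-g(\hat x)=\big(\hat f(x)-\hat f(\hat x)\big)+\big(f(\hat x)-f(x)\big).$$
The first bracket is nonnegative, and the second is at least $\Gamma/\Lambda\ge\Delta\ge1/T$.

Two reduced costs with the same label satisfy $c_j\le2c_i+1/(nT)$. By (3), $\bar c\le2(\hat f(x)-\hat f(\hat x))+1/T$, and so $\Delta+\bar c\le2e$. This pattern is drawn with probability at least $(L+2)^{-7}$ and accepted with probability at least $\Delta/(2e)$. By (9), $\mathcal E/3\ge e^2/9$. Therefore
$$\|g\|_{\rm P}^2\ge\frac{\Delta\,\Gamma}{72(L+2)^7\Lambda}.$$
In all cases, $\Gamma\le\Lambda\Delta+72(L+2)^7\Lambda\|g\|_{\rm P}^2/\Delta$. Adding (10) proves (5). ∎

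## C General Constraints

### C.1 Proof of Lemma 5

We work in the affine hull of $\mathcal D$, of dimension $d$. The case $d=0$ is trivial. We use two facts about ellipsoids (Grötschel et al., 1988).

- An ellipsoid containing $\mathcal D$, of volume at most $(2d)^{2d}\operatorname{vol}\mathcal D$, can be computed in polynomial time.
- For a unit vector $q$, the part of the unit ball where $\langle q,y\rangle\le1/(2d)$ lies in the ellipsoid
$$\|y\|^2+\tfrac1{4d}\big(\langle q,y\rangle+1\big)\big(\langle q,y\rangle-\tfrac1{2d}\big)\le1 .$$
Completing the square bounds the squared volume ratio by $(1+9/(64d^2))^d/(1+1/(4d))$. The volume ratio is thus at most $e^{-1/(26d)}$.

**Construction.** Let $F=\hat f-\hat f(\hat x)+\gamma$. Its values on $\mathcal D$ lie in $[2^{-L},3]$, so $\log F$ varies by at most $2L$. Put
$$A=32d^2L,\qquad h=\frac1{132LA\sqrt d},\qquad\nu=\frac{Ah^2}3\ge\frac c{(kL)^3}.$$

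At each iteration, choose coordinates in which the current ellipsoid is the unit ball, with basis $e_1,\dots,e_d$. Starting from $z=0$, run a compass search that maximizes $\Phi(z)=\log F(z)-A\|z\|^2$. It moves to a neighbor $z\pm he_i$ whenever this increases $\Phi$ by more than $Ah^2$.

There are at most $2L/(Ah^2)$ moves. Each iterate satisfies $A\|z\|^2\le2L$, that is, $\|z\|\le1/(4d)$. Every examined point therefore has norm at most $1/(2d)$.

If an examined point is outside $\mathcal D$, end the search. A violated inequality gives a unit vector $q$ with $\langle q,y\rangle\le1/(2d)$ on $\mathcal D$.

Otherwise, add the final iterate $z$ and its $2d$ neighbors to $S_\gamma$. If $z=0$, end the construction. If not, set $q=z/\|z\|$.

Update the ellipsoid using $q$, and stop after $1+\lceil26d^2\log(8d^2/\gamma)\rceil$ iterations. The construction does not involve $f$, and $|S_\gamma|\le Ck^3L$.

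**Correctness.** Let $G=f-f(\hat x)+\gamma$, so that $F-G=g-g(\hat x)$. Suppose, for a contradiction, that $|F-G|\le\nu F$ on $S_\gamma$.

Let $x^\star$ minimize $f$ on $\mathcal D$. Since $G(x^\star)\le-\gamma$ and $f$ varies by at most $2$, the set $\mathcal T=\{y\in\mathcal D:G(y)\le0\}$ contains $x^\star+\frac\gamma2(\mathcal D-x^\star)$. We show by induction that every ellipsoid contains $\mathcal T$. Cuts from violated inequalities preserve this property.

At a final iterate $z$, the stopping rule and the bound $\log\frac{1+\nu}{1-\nu}\le3\nu$ give
$$\frac{G(z\pm he_i)}{G(z)}\le\exp\big(\pm2Ahz_i+3Ah^2\big).$$
The exponent has absolute value at most $Ah/d\le1$, so its square is at most $32LAh^2$. We use $e^s\le1+s+s^2$ on $[-1,1]$ and $L\ge3$. Any subgradient $\sigma$ of $G$ at $z$ then satisfies
$$\pm h\sigma_i/G(z)\le\pm2Ahz_i+33LAh^2 .$$
Hence $\|\sigma/G(z)-2Az\|\le1/4$.

For $y\in\mathcal T$, convexity gives $\langle\sigma/G(z),y-z\rangle\le-1$, and $\|y-z\|\le2$. Thus $2A\langle z,y-z\rangle\le-1/2$. It follows that $z\ne0$ and $\langle q,y\rangle\le\|z\|\le1/(2d)$, which completes the induction.

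All the iterations are therefore performed. The last ellipsoid has volume less than $(\gamma/2)^d\operatorname{vol}\mathcal D\le\operatorname{vol}\mathcal T$, a contradiction. ∎

### C.2 Proof of Theorem 2

The poll finds $\hat x$ by linear programming. It draws $\gamma\in\mathcal A$ and then $z\in S_\gamma$ uniformly. It returns $(z,\hat x,1)$ with probability $\Delta/(\Delta+\hat f(z)-\hat f(\hat x))$. Otherwise, or if $S_\gamma$ is empty, it returns $(\hat x,\hat x,1)$.

Condition (4) holds because $\kappa=1$ and $|g|\le2\|g\|_\omega$. Inequality (10) holds as before.

Suppose that $\Gamma\ge4\Delta$, and choose $\gamma\in\mathcal A$ with $\Gamma/4<\gamma\le\Gamma/2$. Let $z$ be the point given by Lemma 5, and let $F$ be as in its proof. This pair $(\gamma,z)$ is drawn with probability at least $c/(k^3L^2)$ and accepted with probability at least $\Delta/F(z)$. Since $F(z)\ge\gamma$,
$$\|\hat f-f\|_{\rm P}^2\ge\frac c{k^3L^2}\cdot\frac\Delta{F(z)}\cdot\frac{F(z)^2}{(kL)^6}\ge\frac{c\,\Delta\Gamma}{4k^9L^8}.$$
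The poll is thus $(6,Ck^9L^8)$-adequate. Apply Lemma 2 with $\Delta=k^{9/2}L^5\delta$. ∎

### C.3 Proof of Lemma 6

Fix a coordinate $i$ that is non-constant on $\mathcal D$, and a sign. Let $h(u)=w_i(\mu_i\pm u)-w_i(\mu_i)$ for $u\ge0$, extended by zero where it is undefined. Then $|h(u)|\le\min(u,1)$.

For $0<v\le1$ and $a=1/v$,
$$\mathbb Eh(Sv)=(r+1)\,a\,\Psi(a),\qquad\Psi(a)=\int_0^\infty h(u)(1-au)_+^r\,du .$$
The function $\Psi$ is $r$ times continuously differentiable, and
$$|\Psi^{(r)}(a)|=r!\,\Big|\int_0^{1/a}h(u)u^r\,du\Big|\le\frac{r!}{(r+1)\,a^{r+1}}.$$
Apply Taylor's formula to $\Psi$ at the left end of an interval $[a_0,\frac32a_0)$. On this interval, $\mathbb Eh(Sv)$ is within $\frac32\,2^{-r}$ of a linear combination of $a,a^2,\dots,a^r$.

The range $1\le a<2^r$ is covered by $2r$ disjoint intervals of this form. For $v\le2^{-r}$, we simply have $|\mathbb Eh(Sv)|\le2^{-r}$.

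Take as features the constant $1$ and, for each non-constant coordinate, sign and interval, the $r$ powers of $1/|y_i-\mu_i|$ multiplied by the indicator of that sign and interval. The total error is at most $2k\,2^{-r}\le T^{-2}$. ∎

### C.4 Proof of Theorem 3

**The experts.** Choose a maximal set $\mathcal N\subset\Theta_0$ whose boxes $\theta+\mathbb B$ are disjoint. By Lemma 1, $|\mathcal N|\le e^H$, and some $\theta^\circ\in\mathcal N$ satisfies $\|f-f_{\theta^\circ}\|_\omega\le3\delta$. At round $t$, expert $\theta$ recommends a minimizer $y_{t,\theta}$ of $f_\theta$ on $\mathcal D_t$. Since $|f-f_{\theta^\circ}|\le6\delta$ on $\mathcal X$,
$$f(y_{t,\theta^\circ})\le\min_{\mathcal D_t}f+12\delta. \tag{11}$$

We prove that $\mathbb E[R_T]\le CL\sqrt{DTH}+12T\delta$, which gives the theorem by (1). This bound is trivial if $4DH>T$. Otherwise, put $\eta=\sqrt{H/(DT)}\ge1/T$ and $\gamma=\eta D\le1/2$.

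**The algorithm.** Let $q_1$ be uniform on $\mathcal N$. At round $t$, put $\mu_t=\sum_\theta q_t(\theta)y_{t,\theta}$. Let $\phi_\theta$ be the feature vector of $y_{t,\theta}$ given by Lemma 6 with center $\mu_t$. All inverses below are taken in the span of these vectors.

By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $\nu_t$ on $\mathcal N$ whose feature second-moment matrix $V_\nu$ satisfies $\phi_\theta^\top V_\nu^{-1}\phi_\theta\le D$ for all $\theta$. Let $V$ be the corresponding matrix for $(1-\gamma)q_t+\gamma\nu_t$.

Draw $\theta_t$ from this mixture and $S_t$ as in Lemma 6. Play $x_t=\mu_t+S_t(y_{t,\theta_t}-\mu_t)\in\mathcal D_t$, and update
$$\hat\ell_t(\theta)=\phi_\theta^\top V^{-1}\phi_{\theta_t}Y_t,\qquad q_{t+1}(\theta)\propto q_t(\theta)e^{-\eta\hat\ell_t(\theta)}.$$

**Analysis.** Write $\tilde f_t(\theta)=\mathbb E_Sf(\mu_t+S(y_{t,\theta}-\mu_t))$. Since $V\succeq\gamma V_\nu$, we have $|\phi_\theta^\top V^{-1}\phi_{\theta'}|\le1/\eta$. By Lemma 6, the conditional mean of $\hat\ell_t(\theta)$ differs from $b_t+\tilde f_t(\theta)$ by at most $(1+1/\eta)T^{-2}\le2/T$.

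We also have $\eta|\hat\ell_t|\le|Y_t|$ and $\sum_\theta q_t(\theta)\phi_\theta^\top V^{-1}\phi_\theta\le2D$. Given everything that precedes $\varepsilon_t$, the mean of $Y_t^2e^{|Y_t|}$ is at most $C$. Therefore
$$\mathbb E\big\langle q_t,\hat\ell_t^{\,2}e^{\eta|\hat\ell_t|}\big\rangle\le CD.$$

Telescoping the normalizing constants and using $e^{-s}\le1-s+s^2e^{|s|}/2$ gives
$$\sum_t\big(\langle q_t,\hat\ell_t\rangle-\hat\ell_t(\theta^\circ)\big)\le\frac H\eta+\frac\eta2\sum_t\big\langle q_t,\hat\ell_t^{\,2}e^{\eta|\hat\ell_t|}\big\rangle .$$
Consequently,
$$\mathbb E\sum_t\big(\langle q_t,\tilde f_t\rangle-\tilde f_t(\theta^\circ)\big)\le C\sqrt{DTH}. \tag{12}$$

The last step follows Bubeck, Eldan and Lee (2017). Let $\bar s=\mathbb ES=1/(r+2)$. Convexity gives $\tilde f_t(\theta^\circ)\le(1-\bar s)f(\mu_t)+\bar sf(y_{t,\theta^\circ})$. Jensen's inequality gives $f(\mu_t)\le\langle q_t,\tilde f_t\rangle$. Hence
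$$\langle q_t,\tilde f_t\rangle-f(y_{t,\theta^\circ})\le(r+2)\big(\langle q_t,\tilde f_t\rangle-\tilde f_t(\theta^\circ)\big).$$
The conditional mean of $f(x_t)$ is at most $\langle q_t,\tilde f_t\rangle+2\gamma$, and $\gamma T=\sqrt{DTH}$. Together with (11) and (12), this proves the bound. ∎

## D Lower Bounds

### D.1 Proof of Theorem 4

**The feasible sets.** Form $q=\lfloor n/k\rfloor$ groups of $k$ resources, so that $kn/2\le qk^2\le T$. Put
$$p=\lfloor(T/(qk^2))^{1/5}\rfloor\ge1,\qquad h=1/p,\qquad z_j=(j-\tfrac12)h\quad(1\le j\le p).$$
For each group and each $j$, present the following set $N=\lfloor T/(qp)\rfloor$ times: the budget is $z_j$, and only that group may be funded. This occupies $Nqp\ge T/2$ rounds. The remaining rounds repeat any of these sets and are ignored.

**The costs.** Fix a smooth function $\chi$, supported in $(-1/2,1/2)$, with $\chi(u)=u$ for $|u|\le1/4$. Define $W$ on $[0,k]$ by
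$$W(0)=W'(0)=0,\qquad W''(y)=\frac1{4\max(1,y)^2}.$$
Then $W(y)=y^2/8$ on $[0,1]$, and $0\le W'\le1/2$.

Form $\lfloor k/2\rfloor$ pairs in each group. For each pair $(i,i')$ and each $j$, draw an independent uniform sign $s_{ij}$ and set $s_{i'j}=-s_{ij}$. Unpaired resources have $s_{ij}=0$. For a small universal constant $a\in(0,1/16]$, let
$$W_i(y)=W(y)+ah^2\sum_js_{ij}\,\chi\Big(\frac{y-z_j}h\Big),\qquad w_i(x)=\frac{W_i(kx)}k .$$
If $a\|\chi''\|_\infty\le1/8$ and $a\|\chi'\|_\infty\le1/2$, then $f\in\mathcal F$ and $1/(4k)\le w_i''\le k$.

**The cost of a wrong sign.** Consider a round with budget $z_j$. The convex function $W_i(y)-z_jy/4$ is minimized at $y_i^\star=z_j-4ahs_{ij}>0$. Over the funded group, these values sum to $kz_j$. So the optimal allocation gives $y_i^\star/k$ to resource $i$.

The regret of the round is the sum, over the group, of the excesses of these functions at $y=kx_{t,i}$, divided by $k$. If $i$ is paired and $s_{ij}(kx_{t,i}-z_j)\ge0$, its excess is at least the excess at $z_j$, which is $2a^2h^2$. Call this event an *error*.

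**The information about the signs.** Fix a pair $(i,i')$ and a configuration of all the signs. Flipping the $j$-th sign of this pair changes $f(x)$ by at most
$$\frac{2ah^2\|\chi\|_\infty}k\Big(\mathbf 1\{|kx_i-z_j|<h/2\}+\mathbf 1\{|kx_{i'}-z_j|<h/2\}\Big).$$
The squares of the brackets sum to at most $4$ over $j$. They vanish unless the group is funded, which happens in at most $T/q$ of the rounds considered.

Let $\mathrm{KL}_j$ be the divergence from the law of these rounds to their law after the flip. The chain rule for Gaussian observations gives
$$\frac1p\sum_j\mathrm{KL}_j\le\frac{8a^2\|\chi\|_\infty^2\,T}{qk^2p^5}\le256a^2\|\chi\|_\infty^2\le\frac12$$
for $a$ small enough. By Pinsker's and Jensen's inequalities, the corresponding total variation distances $\mathrm{TV}_j$ have average at most $1/2$.

At any round that funds this group with budget $z_j$, the error probabilities of $i$ before and after the flip sum to at least $1-\mathrm{TV}_j$. Averaged over the signs and over $j$, the error probability is therefore at least $1/4$. The average regret is at least
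$$Nqp\,\Big\lfloor\frac k2\Big\rfloor\,\frac14\,\frac{2a^2h^2}k\ \ge\ \frac{a^2T}{12p^2}\ \ge\ c\,(kn)^{2/5}T^{3/5}.$$
Some configuration of signs has at least this regret. ∎

### D.2 Proof of Proposition 1

Let $h=T^{-1/(n+3)}$. In the hyperplane $\{x_1=x_2\}$, choose an $h$-separated set $\mathcal Z\subset\mathcal X$ at distance at least $h$ from the boundary of $\mathcal X$. For large $T$, its cardinality can be taken of order $h^{-(n-1)}$.

Fix a smooth function $\varphi$, supported in the open ball of radius $1/2$, with $\varphi(u)=u_1-u_2$ near $0$. For independent uniform signs $s_z$, let
$$f(x)=\frac{\|x\|^2}4+ah^2\sum_{z\in\mathcal Z}s_z\,\varphi\Big(\frac{x-z}h\Big).$$
For small $a$, depending only on $n$, this function is $1$-Lipschitz on $\mathcal X$ and the eigenvalues of its Hessian lie in $[1/4,1]$.

For each $z$, present $\lfloor T/|\mathcal Z|\rfloor$ times the budget set $\{z+u(e_1-e_2):u\in\mathbb R\}\cap\mathcal X$. This segment is orthogonal to the hyperplane, so it meets only the bump centered at $z$. Near $u=0$, the cost on it is a constant plus $u^2/2+2ahs_zu$. Any choice with $s_zu\ge0$ thus has regret at least $2a^2h^2$.

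Flipping $s_z$ gives a divergence of at most $2a^2h^4\|\varphi\|_\infty^2T/|\mathcal Z|$. This is at most $1/2$ for small $a$, again depending only on $n$. As in Appendix D.1, the average error probability is at least $1/4$. The regret is therefore at least $c_nTh^2=c_nT^{(n+1)/(n+3)}$. ∎
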